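\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Adaptive efficient estimation for a semi-Markov regression from discrete data:
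necessary and sufficient conditions on the observation frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A periodic signal is observed during $n$ periods, $p$ times per period, in a noise with
Brownian, L\'evy and semi-Markov components. Robust adaptive efficiency on Sobolev balls
is known when $p\ge n^{5/6}$. We find the exact asymptotics of the robust minimax risk
for all frequencies $p\to\infty$, and we determine when it can be reached adaptively.
For smoothness $k$ and a fixed noise level, the Pinsker constant is attainable if and only
if $p/n^{1/(2k+1)}\to\infty$. A single procedure, which uses neither the smoothness nor the
radius of the ball, is efficient whenever this ratio tends to infinity or to zero, and
asymptotically it never loses more than a factor $(1+\pi/2)^2$. If the ratio has a finite
positive limit, then no estimator is efficient for all radii, even when the smoothness is
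known and the noise is Gaussian.
\end{abstract}

\section{Introduction}\label{sec:In}

We study the regression model
\begin{equation}\label{model}
\dd y_t=S(t)\,\dd t+\dd\xi_t,\qquad 0\le t\le n,
\end{equation}
in which $S$ is an unknown real $1$-periodic function and the noise $\xi$, described in
Section~\ref{sec:Cns}, has a semi-Markov component. The available data are
\begin{equation}\label{data}
(y_{t_l})_{0\le l\le np},\qquad t_l=l/p,
\end{equation}
where $p\ge2$ is an integer. The law $Q$ of the noise is only known to lie in a family
$\cQ_n$. Accordingly, an estimator $\wt S$ is judged by its robust risk
\begin{equation}\label{risk}
\cR^*_n(\wt S,S)=\sup_{Q\in\cQ_n}\E_{Q,S}\|\wt S-S\|^2,
\qquad \|f\|^2=\int_0^1|f(t)|^2\dd t .
\end{equation}

For white noise and a continuously observed path, the exact asymptotics of the minimax
risk on Sobolev balls is due to Pinsker \cite{Pi}. Konev and Pergamenshchikov \cite{KP}
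developed robust model selection from the data \eqref{data}. The semi-Markov noise was
introduced by Barbu, Beltaief and Pergamenshchikov \cite{BBP19}. In
\cite[Theorem~4.7 and Corollary~4.8]{BBP}, our starting point, the same authors attain the
Pinsker constant adaptively from the data \eqref{data} under the condition $p\ge n^{5/6}$;
see also their later paper \cite{BBP22}. For semimartingale noises, Pchelintsev,
Pergamenshchikov and Povzun \cite{PPP} require that $p\le n$ and
$n^{\epsilon-5/6}p\to\infty$ for every $\epsilon>0$. These conditions are only sufficient.
For coarse grids, the transition between the statistical rate and the rate of noiseless
recovery is known in models with point evaluations, up to unspecified constants; see Cai
and Yuan \cite{CY} and DeVore, Nowak, Parhi, Petrova and Siegel \cite{DNPPS}.

Our goal is to replace the condition $p\ge n^{5/6}$ by necessary and sufficient ones. Let
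$k$ be the smoothness, let $\varsigma^*$ be the largest noise intensity in $\cQ_n$, and put
\begin{equation}\label{gamma}
\upsilon_n=n/\varsigma^*,\qquad \gamma_n=\pi^{2k}p^{2k+1}/\upsilon_n .
\end{equation}
There are three zones.
\begin{itemize}
\item If $\gamma_n\to\infty$, the Pinsker constant is attained adaptively, and it cannot be
attained in any other case. Thus the exact condition for all $k\ge1$ at once is
$p/\upsilon_n^{1/3}\to\infty$.
\item If $\gamma_n\to0$, the minimax risk is equivalent to the squared error of noiseless
recovery. The same procedure attains it, with the exact constant, however slowly $p$ grows.
\item If $\gamma_n\to\gamma\in(0,\infty)$, there is an exact constant, strictly larger than
Pinsker's. It \emph{cannot} be attained adaptively.
\end{itemize}
We also remove the regularity and exponential moment conditions that \cite{BBP} imposes on
the waiting times, and we need two moments of the L\'evy measure instead of eight.

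The last of the three statements contrasts with the usual situation for the integrated
squared loss on Sobolev balls. There, sharp adaptation is possible, both in white noise
\cite{EP} and in all three regimes of the quantized problem of Zhu and Lafferty \cite{ZL}.
The obstruction here is aliasing near the frequency $p/2$. Signals from two balls of almost
equal radii can generate the same data and yet call for different reconstructions.

Several of our tools are classical. Blockwise shrinkage goes back to Efromovich and Pinsker
\cite{EP}, and we use penalized weakly geometric blocks in the manner of Cavalier and
Tsybakov \cite{CT}. Minimal norm splines are the standard method of optimal recovery
\cite{MR}, and our choice of their order is in the spirit of Lepski \cite{Le}. The exact
constant comes from the duality between linear estimators and Gaussian priors, as in
\cite{Pi} and, for non-diagonal problems, \cite{Pilz}.

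Section~\ref{sec:Cns} lists the assumptions and Section~\ref{sec:Mo} defines the procedure.
The results are stated in Section~\ref{sec:Mrs}. Section~\ref{sec:Prsm} analyses the noise
and the aliasing. The theorems are proved in Section~\ref{sec:Pr}, and three technical
lemmas are left to the Appendix.

\section{Main conditions}\label{sec:Cns}

As in \cite{BBP}, the noise is
\begin{equation}\label{noise}
\xi_t=\varrho_1w_t+\varrho_2L_t+\varrho_3z_t,\qquad
z_t=\sum_{i=1}^{N_t}Y_i,\qquad N_t=\sum_{i\ge1}\mathbf 1_{\{T_i\le t\}} .
\end{equation}
Here $w$ is a standard Brownian motion and $L$ is a compensated pure jump L\'evy process
whose L\'evy measure satisfies $\int x^2\,\Pi(\dd x)=1$. The jump times are
$T_i=\tau_1+\dots+\tau_i$, where the $\tau_i$ are positive and i.i.d.\ with law $\eta$.
The processes $w$, $L$, $(\tau_i)$ and $(Y_i)$ are independent. We fix $\eta$ and a number
$m_*\ge1$, neither of which is used by the procedure, and we assume the following throughout.

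\medskip
\noindent$\mathbf A_1$) \emph{The $Y_i$ are centered and orthonormal. The products
$(Y_iY_{i'})_{i<i'}$ are pairwise orthogonal, and $\E Y_i^2Y_{i'}^2\le m_*$ for $i<i'$.}

\medskip
\noindent$\mathbf A_2$) \emph{The mean $\check\tau=\E\tau_1$ is finite, and
$\sup_{m\in\mathbb Z\setminus\{0\}}|\E e^{2\pi\ii m\tau_1}|<1$.}

\medskip
The family $\cQ_n$ consists of all laws of such processes with
\begin{equation}\label{family}
\sigma_Q:=\varrho_1^2+\varrho_2^2+\varrho_3^2/\check\tau\le\varsigma^*,
\qquad\text{where }\varsigma^*=\varsigma^*(n),\quad \ln\varsigma^*=o(\ln n).
\end{equation}
We write $Q_0$ for the law of $\sqrt{\varsigma^*}\,w$. All lower bounds below use $Q_0$
only. Hence the results also hold for each subfamily of $\cQ_n$ that contains $Q_0$.

\begin{remark}
For centered jumps, Condition $\mathbf C_*$) of \cite{BBP} implies $\mathbf A_1$).
Independent centered jumps with unit variance satisfy $\mathbf A_1$) without any further
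moment. By the Riemann--Lebesgue lemma, $\mathbf A_2$) holds for every $\eta$ with a finite
mean and a nonzero absolutely continuous component. It is therefore weaker than Conditions
$\mathbf H_1$)--$\mathbf H_4$) of \cite{BBP}.
\end{remark}

\section{Model selection}\label{sec:Mo}

The procedure first removes the noise from the discrete Fourier coefficients. It then
distributes each coefficient among the frequencies that the grid does not distinguish.

Let $J=\{j\in\mathbb Z:-p/2<j\le p/2\}$. For $j\in J$ put
$\psi_j(t)=e^{-2\pi\ii j(l-1/2)/p}$ when $t_{l-1}<t\le t_l$. These functions are
$1$-periodic and orthonormal on $[0,1]$. The statistics
\[
X_{j,m}=\int_{m-1}^m\psi_j\,\dd y,\qquad X_j=\frac1n\sum_{m=1}^nX_{j,m}
\]
depend only on the data \eqref{data}, and
\[
X_j=\vt_j+\ve_j,\qquad \vt_j=\int_0^1\psi_jS\,\dd t,\qquad
\ve_j=\frac1n\int_0^n\psi_j\,\dd\xi .
\]

Let $n\ge8$ and $\delta=1/\ln n$. Put $n_0=1$ and $n_{i+1}=n_i+\lceil\delta n_i\rceil$. The
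\emph{blocks} are $\{0\}$ and the nonempty intersections of $J\cap[-n,n]$ with the intervals
$[n_i,n_{i+1})$ and $(-n_{i+1},-n_i]$. There are $O(\ln^2n)$ blocks. Each has at most
$\min(n,p)$ elements, and $|j|\le(1+\delta)|j'|$ for $j,j'$ in the same block. For a block
$B$ write $|x|_B^2=\sum_{j\in B}|x_j|^2$.

We estimate the noise energy in $B$ by comparing the periods with each other, which
eliminates $S$ for every $p$:
\[
\wh\sigma_B=\frac1{n(n-1)}\sum_{m=1}^n\sum_{j\in B}|X_{j,m}-X_j|^2 .
\]
The penalty is $P_B=\varsigma_0\,\#B/n$, where $\varsigma_0=\varsigma_0(n)>0$ satisfies
\begin{equation}\label{floor}
\varsigma_0/\varsigma^*\to0,\qquad \ln\varsigma_0=o(\ln n).
\end{equation}
If $\varsigma^*$ is bounded away from zero, one can take $\varsigma_0=1/\ln n$. In general
one can take $\varsigma_0=\varsigma^*/\ln n$; the weights of \cite{BBP} also depend on
$\varsigma^*$. The cost function
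\[
J_B(\lambda)=\lambda^2|X|_B^2-2\lambda\big(|X|_B^2-\wh\sigma_B\big)+2\lambda P_B
\]
attains its minimum on $[0,1]$ at
$\wh\lambda_B=\big(1-(\wh\sigma_B+P_B)/|X|_B^2\big)_+$. We set
\begin{equation}\label{shrink}
\wh\vt_j=\wh\lambda_BX_j\quad(j\in B),\qquad \wh\vt_j=0\quad(j\in J,\ |j|>n).
\end{equation}

To describe the second step, we work in the real space $\ell_2=\ell_2(\mathbb Z)$ with norm
$|\cdot|$ and standard basis $(\e_\ell)$. Define a vector $s=s(u)$ and a diagonal operator
$A=A_k(u)=\mathrm{diag}(\alpha_\ell)$ by
\[
s_\ell(u)=\frac{\sin\pi u}{\pi(u+\ell)},\qquad s(0)=\e_0,\qquad
\alpha_\ell=|2(u+\ell)|^{2k}.
\]
We have $|s|=1$. For complex $x$ we keep the notation $\ip sx=\sum s_\ell x_\ell$ and
$\ip{Ax}x=\sum\alpha_\ell|x_\ell|^2$. If $S=\sum_m\theta_me^{2\pi\ii mt}$ and
$\theta^{(j)}=(\theta_{j+\ell p})_{\ell\in\mathbb Z}$, then integrating the exponentials over
the cells gives
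\begin{equation}\label{alias}
\vt_j=\ip{s(j/p)}{\theta^{(j)}},\qquad j\in J .
\end{equation}
For $u\notin\mathbb Z$ let
\begin{equation}\label{spline}
h=\ip{A^{-1}s}s^{-1},\qquad d=d_k(u)=hA^{-1}s,\qquad\text{so that}\quad
\ip sd=1,\quad Ad=hs .
\end{equation}
Put $G_k(u)=\e_0/s_0(u)$ for $|u|\le1/4$ and $G_k(u)=d_k(u)$ for $1/4<|u|\le1/2$. For
$x\in\mathbb C^J$ define
\[
\cT_kx(t)=\sum_{j\in J}\sum_{\ell\in\mathbb Z}x_j\,G_{k,\ell}(j/p)\,e^{2\pi\ii(j+\ell p)t},
\qquad \cE(x)=\sum_{|j|>p/4}|x_j|^2 .
\]
Our procedure is
\begin{equation}\label{proc}
\wh S_*=\re\,\cT_{\wh k}\wh\vt,\qquad
\wh k=\min\{m\ge1:\ \cE(\wh\vt)>p^{-2m-1}\}.
\end{equation}
If $\cE(\wh\vt)=0$, then $\cT_m\wh\vt$ does not depend on $m$. In that case we set
$\wh k=\infty$ and use this common value.

\section{Main results}\label{sec:Mrs}

\subsection{Oracle inequality}

Put $\sigma_{Q,n}=\varrho_1^2+\varrho_2^2+\varrho_3^2\,\E N_n/n$. By the elementary renewal
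theorem,
\begin{equation}\label{sigmabar}
\bar\sigma_n:=\sup_{Q\in\cQ_n}\sigma_{Q,n}=(1+o(1))\,\varsigma^* .
\end{equation}

\begin{theorem}\label{Th.or}
There is a constant $C=C(\eta,m_*)$ such that, for all $n\ge8$, $p\ge2$,
$S\in\mathbf L_2[0,1]$, $Q\in\cQ_n$, all positive $\sigma\ge\sigma_{Q,n}$ and every block $B$,
\[
\E_{Q,S}|\wh\vt-\vt|_B^2\le\frac{1+2\varsigma_0/\sigma}{1-\delta}
\min_{0\le\lambda\le1}\Big\{(1-\lambda)^2|\vt|_B^2+\lambda^2\frac{\sigma\,\#B}n\Big\}
+\frac Cn\Big(\frac{\sigma_Q}\delta+\frac{\sigma_Q^2}{\varsigma_0}\Big).
\]
\end{theorem}

For $\sigma=\sigma_{Q,n}$ the expression in braces is the risk of $\lambda X$ on $B$. The
remainder depends on neither $p$ nor $S$.

\subsection{Robust asymptotic efficiency}

For an integer $k\ge1$ and $r>0$, consider the Sobolev ball and its minimax risk,
\[
W^k_r=\Big\{S\in\mathcal C^k_{per}[0,1]:\sum_{i=0}^k\|S^{(i)}\|^2\le r\Big\},\qquad
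\R_n(k,r)=\inf_{\wt S}\sup_{S\in W^k_r}\cR^*_n(\wt S,S).
\]
The infimum is over all estimators based on \eqref{data}. We call $r$ the radius. From now
on $p=p(n)\to\infty$. Without this assumption $\R_n(k,r)$ does not tend to zero, because
multiples of $\sin2\pi pt$ leave no trace in the data. All asymptotic statements below hold,
with the same proofs, along subsequences of $n$. We put
\[
V_n=r_k^*\,\upsilon_n^{-2k/(2k+1)},\qquad U_n=r(\pi p)^{-2k},
\]
where $r^*_k=((2k+1)r)^{1/(2k+1)}\big(k/(\pi(k+1))\big)^{2k/(2k+1)}$ is the Pinsker constant.
The ratio $V_n/U_n$ is a constant multiple of $\gamma_n^{2k/(2k+1)}$.

For $0<u<1/2$ and $\mu\ge1$, call a vector $g\in\ell_2$ \emph{$\mu$-admissible} if
\begin{equation}\label{adm}
|x-\ip sx\,g|^2\le\mu\ip{Ax}x\qquad\text{for all }x\in\ell_2 .
\end{equation}
The inequality then holds for complex $x$ too. Let $\phi(u,\mu)$ be the least value of
$|g|^2$ over such vectors, and define
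\begin{equation}\label{Mk}
\Phi(\mu)=2\int_0^{1/2}\phi(u,\mu)\,\dd u,\qquad
M_k(\rho)=\min_{\mu\ge1}\big(\mu\rho+\Phi(\mu)\big),\quad\rho>0 .
\end{equation}
Both minimization problems are solved in Section~\ref{sec:Prsm}.

\begin{theorem}\label{Th.risk}
Suppose that $\gamma_n\to\gamma\in[0,\infty]$. Then
\[
\R_n(k,r)\sim
\begin{cases}
V_n,&\gamma=\infty,\\
(p/\upsilon_n)\,M_k(r/\gamma),&0<\gamma<\infty,\\
U_n,&\gamma=0 .
\end{cases}
\]
In the middle case, $\lim\R_n(k,r)/V_n>1$.
\end{theorem}

\begin{theorem}\label{Th.ad}
For every sequence $p\to\infty$ and all $k\ge1$ and $r>0$, the procedure \eqref{proc} satisfies
\[
\limsup_{n\to\infty}\ \frac{\sup_{S\in W^k_r}\cR_n^*(\wh S_*,S)}{\R_n(k,r)}
\le\Big(1+\frac\pi2\Big)^2 .
\]
If $|\ln\gamma_n|\to\infty$, then this ratio tends to $1$.
\end{theorem}

No other procedure can dispense with the last condition.

\begin{theorem}\label{Th.no}
For every $k\ge1$ there is a nonempty open interval $\mathcal I_k\subset(0,\infty)$ with the
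following property. Let $\gamma_n\to\gamma\in(0,\infty)$ and $r_1/\gamma\in\mathcal I_k$.
Then, for all $r_2\ne r_1$ close enough to $r_1$,
\begin{equation}\label{noadapt}
\liminf_{n\to\infty}\ \inf_{\wt S}\ \max_{i=1,2}\
\frac{\sup_{S\in W^k_{r_i}}\cR_n^*(\wt S,S)}{\R_n(k,r_i)}>1 .
\end{equation}
\end{theorem}

Call a sequence of estimators $\wt S_n$ \emph{adaptively efficient for the smoothness $k$} if
$\sup_{S\in W^k_r}\cR^*_n(\wt S_n,S)\sim\R_n(k,r)$ for every $r>0$. Applying the three
theorems along the subsequences on which $\gamma_n$ converges in $[0,\infty]$, we obtain the
announced conditions.

\begin{corollary}\label{Co}
Let $k\ge1$ and $r>0$.
\begin{enumerate}
\item[(i)] The relation $\upsilon_n^{2k/(2k+1)}\R_n(k,r)\to r_k^*$ holds if and only if
$p/\upsilon_n^{1/(2k+1)}\to\infty$.
\item[(ii)] An adaptively efficient sequence for the smoothness $k$ exists if and only if
$p/\upsilon_n^{1/(2k+1)}$ has no limit point in $(0,\infty)$. When one exists, $\wh S_*$ is
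such a sequence.
\end{enumerate}
\end{corollary}

\begin{remark}
Let $\varsigma^*$ be constant and $p\sim n^a$ with $a>0$. Then $\wh S_*$ is efficient on all
balls $W^k_r$ with $a\ne1/(2k+1)$, whereas \cite{BBP} requires $a\ge5/6$. The second step of
the procedure is essential for this. The estimators of \cite{BBP,PPP} are constant on the
cells, so their risk at a fixed sinusoid is at least of order $p^{-2}$. They therefore miss
the rate $V_n$ when $a<k/(2k+1)$.
\end{remark}

\begin{remark}
Theorems \ref{Th.ad} and \ref{Th.no} place the left side of \eqref{noadapt} in
$(1,(1+\pi/2)^2]$. We do not determine its exact value.
\end{remark}

\section{Properties of the regression model}\label{sec:Prsm}

We begin with the noise. Put $\Delta_B=|\ve|_B^2-\wh\sigma_B$.

\begin{proposition}\label{Pr.noise}
For $j\in J$ we have $\E\ve_j=0$ and $\E|\ve_j|^2=\sigma_{Q,n}/n$. There is $C=C(\eta,m_*)$
such that, for every block $B$ and every $a\in\mathbb C^B$,
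\[
\E\Big|\sum_{j\in B}a_j\ve_j\Big|^2\le\frac{C\sigma_Q}n|a|_B^2,\qquad
\E\Delta_B=0,\qquad \E\Delta_B^2\le\frac{C\sigma_Q^2\,\#B}{n^2}.
\]
\end{proposition}

\begin{proof}
Given $(T_i)$, we can write $\ve_j=n^{-1}\sum_\iota\Xi_\iota\psi_j(x_\iota)$ as a finite sum
over atoms of two kinds. The atoms of the first kind are the $np$ increments of
$\varrho_1w+\varrho_2L$, placed at the midpoints $x_\iota$ of their cells. Those of the
second kind are the jumps $\varrho_3Y_i$, placed at the times $x_\iota=T_i\le n$. The variance
$v_\iota$ of $\Xi_\iota$ is $(\varrho_1^2+\varrho_2^2)/p$ or $\varrho_3^2$, respectively. By
independence and $\mathbf A_1$), conditionally on $(T_i)$, the $\Xi_\iota$ are centered and
orthogonal, and the products $\Xi_\iota\Xi_{\iota'}$, $\iota<\iota'$, are orthogonal with
second moments at most $m_*v_\iota v_{\iota'}$.

Hence, with $P=\sum a_j\psi_j$,
\[
n^2\,\E\Big|\sum a_j\ve_j\Big|^2=(\varrho_1^2+\varrho_2^2)\,n\sum|a_j|^2
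+\varrho_3^2\,\E\sum_{T_i\le n}|P(T_i)|^2 .
\]
This gives the value of $\E|\ve_j|^2$ and, by Lemma~\ref{Le.sieve}, the first inequality. The
same lemma gives $\E N_n\le Cn$.

Let $H(t,t')=\sum_{j\in B}\psi_j(t)\overline{\psi_j(t')}$. Expanding the squares in
$\Delta_B$, we find
\[
\Delta_B=\frac2{n(n-1)}\sum\Xi_\iota\Xi_{\iota'}\re H(x_\iota,x_{\iota'}),
\]
where the sum is over the pairs $\iota<\iota'$ of atoms in different periods. So
$\E\Delta_B=0$ and
\[
\E\Delta_B^2\le Cn^{-4}\,\E\sum_{\iota<\iota'}v_\iota v_{\iota'}|H(x_\iota,x_{\iota'})|^2 .
\]
For fixed $t'$, the sum of $v_\iota|H(x_\iota,t')|^2$ over the atoms of the first kind is
$(\varrho_1^2+\varrho_2^2)\,n\,\#B$. Since $\E\sum v_\iota\le Cn\sigma_Q$, the pairs containing
such an atom contribute at most $C\sigma_Q^2n^2\#B$ to the expectation. For the remaining
pairs, the renewal property and Lemma~\ref{Le.sieve} give
\[
\E\Big(\sum_{i'>i}|H(T_{i'},T_i)|^2\mathbf 1_{\{T_{i'}\le n\}}\,\Big|\,T_i\Big)
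\le Cn\,\#B\,\mathbf 1_{\{T_i\le n\}} .
\]
Summation over $i$ bounds their contribution by $C\varrho_3^4n^2\#B\le C\sigma_Q^2n^2\#B$.
\end{proof}

Next we consider the reconstruction vectors.

\begin{proposition}\label{Pr.rec}
For $k\ge1$ and $|u|\le1/2$ we have $|G_k(u)|\le1/s_0(u)\le\pi/2$, and $G_k(u)$ satisfies
\eqref{adm} with $\mu=1$. The same is true of $d_k(u)$ for $0<|u|\le1/2$.
\end{proposition}

\begin{proof}
Since $\alpha_0$ is the smallest entry of $A$ and $1/h\ge s_0^2/\alpha_0$, we have
$|d|^2\le\ip{Ad}d/\alpha_0=h/\alpha_0\le s_0^{-2}$. The vector $x'=x-\ip sx\,d$ is orthogonal
to $s$. Thus \eqref{spline} and Lemma~\ref{Le.poinc} give
$\ip{Ax}x=\ip{Ax'}{x'}+h\ip sx^2\ge|x'|^2$. For $|u|\le1/4$, the Cauchy--Schwarz inequality
and $|s|=1$ give
\[
\Big|x-\frac{\ip sx}{s_0}\e_0\Big|^2
=\sum_{\ell\ne0}x_\ell^2+\frac1{s_0^2}\Big(\sum_{\ell\ne0}s_\ell x_\ell\Big)^2
\le\frac1{s_0^2}\sum_{\ell\ne0}x_\ell^2\le\frac{\pi^2}8\cdot\frac49\,\ip{Ax}x .\qedhere
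\]
\end{proof}

We now solve the problems in \eqref{Mk}. For $0<u<1$ introduce the operator
\begin{equation}\label{K}
Kx=A^{-1}x-h^{-1}\ip dx\,d,\qquad\text{so that}\quad Ks=0,\quad AKx=x-\ip dx\,s .
\end{equation}
By Lemma~\ref{Le.K}, it is compact and nonnegative, and $\|K\|<1$ for $u\ne1/2$. Let $0<u<1/2$
and $\mu\ge1$. Then $D=\mu I-K$ is positive and invertible. Condition \eqref{adm} says that
$\|(I-gs^{\top})A^{-1/2}\|^2\le\mu$, and
\[
(I-gs^\top)A^{-1}(I-sg^\top)=K+h^{-1}(d-g)(d-g)^\top .
\]
The $\mu$-admissible vectors therefore form the ellipsoid
\begin{equation}\label{ell}
\ip{D^{-1}(d-g)}{d-g}\le h .
\end{equation}
By \eqref{adm}, it contains $0$ exactly when $\mu\alpha_0\ge1$. In that case put $\zeta=0$.
Otherwise let $\zeta>0$ be the unique solution of
\begin{equation}\label{zeta}
\ip{D(\zeta I+D)^{-2}d}d=h ;
\end{equation}
the left side decreases strictly from a value larger than $h$ to zero. In both cases set
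\begin{equation}\label{objects}
q=(\zeta I+D)^{-1}d,\qquad g=\zeta q,\qquad b=(\zeta+\mu)q,\qquad v=\zeta/\mu,\qquad
c=\zeta|q|^2 .
\end{equation}
All these quantities are continuous in $(u,\mu)$. Put
$\bar c(\mu)=2\int_0^{1/2}c(u,\mu)\,\dd u$. In Section~\ref{sec:Pr}, $g$ will be the minimax
filter, while $b$ and $v$ will be the direction and the variance of the least favourable prior.

\begin{proposition}\label{Pr.saddle}
The vector $g$ is $\mu$-admissible, $\phi(u,\mu)=|g|^2\le\pi^2/4$, and
\begin{equation}\label{ident}
\ip sb=1,\qquad g=\frac{v\,b}{1+v},\qquad b-g=\mu q,\qquad v\ip{Ab}b=c,\qquad v|b-g|^2=\mu c .
\end{equation}
If $\zeta>0$, then
\begin{equation}\label{Ab}
Ab=q-cs,\qquad\text{that is,}\qquad
\big(1-(\zeta+\mu)\alpha_\ell\big)q_\ell=c\,s_\ell\quad\text{for all }\ell .
\end{equation}
The function $\bar c$ is finite, positive and continuous on $[1,\infty)$, and it tends to zero
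at infinity. Moreover,
\begin{equation}\label{Mval}
M_k(\bar c(\mu))=\mu\bar c(\mu)+\Phi(\mu),\qquad
M_k(\rho)=\rho+\Phi(1)\quad\text{for }\rho\ge\bar c(1).
\end{equation}
\end{proposition}

\begin{proof}
We have $d-g=Dq$. If $\zeta>0$, then $g$ lies on the boundary of \eqref{ell} by \eqref{zeta},
and it satisfies the Lagrange condition $g=\zeta D^{-1}(d-g)$. So in both cases $g$ is the
point of the ellipsoid nearest to $0$. In particular $|g|\le|d|\le\pi/2$.

Since $Ks=0$, we have $\ip sq=1/(\zeta+\mu)$, that is, $\ip sb=1$. Let $\zeta>0$. Then
$\ip dq=\zeta|q|^2+\ip{Dq}q=c+h$. As $b=d+Kq$, formulas \eqref{spline} and \eqref{K} give
$Ab=hs+q-\ip dq\,s=q-cs$. Consequently $\ip{Ab}b=(\zeta+\mu)|q|^2-c=\mu|q|^2$. The rest of
\eqref{ident}, including the case $\zeta=0$, is immediate from \eqref{objects}.

The inequality $\zeta/(\zeta+x)^2\le1/(4x)$ gives $c\le\frac14\ip{(I-K)^{-1}d}d$. By
Lemma~\ref{Le.K}, this is bounded on $(0,1/2)$. Also, $c>0$ exactly when $2u<\mu^{-1/(2k)}$.
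The properties of $\bar c$ follow by dominated convergence.

Finally, $g=vb/(1+v)$ minimizes $g'\mapsto v|b-g'|^2+|g'|^2$. Taking $g'=g(u,\mu')$ for some
$\mu'\ge1$ and applying \eqref{adm} with $x=b$, we get
$\mu c+\phi(u,\mu)\le\mu'c+\phi(u,\mu')$, where $c=c(u,\mu)$. Integration gives the first
formula in \eqref{Mval}. The second follows from the case $\mu=1$ on adding
$\rho-\bar c(1)\le\mu'(\rho-\bar c(1))$.
\end{proof}

The failure of adaptation comes from the next proposition. Put
\[
\varpi(u,\mu)=v\ip{KD^{-1}q}q\ge0,\qquad \Gamma(\mu)=2\int_0^{1/2}\varpi(u,\mu)\,\dd u .
\]
For $\mu>1$ we have $\varpi\le c/(\mu-1)$, so $\Gamma(\mu)$ is finite.

\begin{proposition}\label{Pr.curv}
On $(1,\infty)$ the function $\bar c$ is continuously differentiable, with $\bar c\,'<0$.
There is $\mu_0=\mu_0(k)>1$ such that $2\Gamma(\mu)>|\bar c\,'(\mu)|$ for $1<\mu<\mu_0$.
\end{proposition}

\section{Proofs}\label{sec:Pr}

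\subsection{Proof of Theorem \ref{Th.or}}

We regard $\mathbb C^B$ as a real Euclidean space with inner product $(\cdot,\cdot)$ and drop
the index $B$. For $\Err(\lambda)=|\lambda X-\vt|^2$ we have
\[
\Err(\lambda)=J(\lambda)+|\vt|^2+2\lambda\big((\vt,\ve)+\Delta-P\big).
\]
The variables $(\vt,\ve)$ and $\Delta$ are centered, and $\wh\lambda$ minimizes the cost
function. Hence, for nonrandom $\lambda\in[0,1]$,
\[
\E\Err(\wh\lambda)\le\E\Err(\lambda)+2\lambda P+2\E\,\wh\lambda(\Delta-P)
+2\E(\wh\lambda-1)(\vt,\ve).
\]
Here $\wh\lambda(\Delta-P)\le(\Delta-P)_+\le\Delta^2/(4P)$. To bound the last term, write
$\vt=|\vt|a$ with a nonrandom unit vector $a$. Then
\[
2(\wh\lambda-1)(\vt,\ve)=2(a,\ve)(a,\wh\lambda X-\vt)-2\wh\lambda(a,\ve)^2
\le\delta\Err(\wh\lambda)+\delta^{-1}(a,\ve)^2 .
\]
Proposition~\ref{Pr.noise} now yields
\[
(1-\delta)\E\Err(\wh\lambda)\le(1-\lambda)^2|\vt|^2+\lambda^2\frac{\sigma\#B}n+2\lambda P
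+\frac Cn\Big(\frac{\sigma_Q}\delta+\frac{\sigma_Q^2}{\varsigma_0}\Big).
\]
The sum of the first two terms is minimal at $\lambda=|\vt|^2/(|\vt|^2+\sigma\#B/n)$, where it
equals $\lambda\sigma\#B/n$. For this $\lambda$, the term $2\lambda P$ is $2\varsigma_0/\sigma$
times the minimum. Since $\delta<1/2$, the theorem follows. \qed

\subsection{Proof of Proposition \ref{Pr.curv}}

In this proof the constants depend only on $k$, and a prime denotes $\partial/\partial\mu$.

\emph{Step 1: the derivative.} Let $\zeta>0$, and put $R=(\zeta I+D)^{-1}$ and
$m=\ip{DRq}q>0$. By the implicit function theorem $\zeta$ is smooth in $\mu$, and
$q'=-(1+\zeta')Rq$. Differentiating the equation $\ip{Dq}q=h$ gives $|q|^2=2(1+\zeta')m$.
Since $\zeta R=I-DR$, we obtain
\begin{equation}\label{cprime}
c'=\zeta'|q|^2-2(1+\zeta')(|q|^2-m)=-\frac{|q|^4}{2m}.
\end{equation}
The component of $q$ along the eigenvector $s$ of $K$ shows that $m\ge\mu(\zeta+\mu)^{-3}$.
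Also, $b=(I-K/(\zeta+\mu))^{-1}d$. Hence
\begin{equation}\label{bbound}
|c'|\le\frac{|b|^4}2,\qquad |b|\le\frac{\pi/2}{1-\|K\|/(\zeta+\mu)} .
\end{equation}
So on compact subintervals of $(1,\infty)$ the functions $c(u,\cdot)$ are Lipschitz, uniformly
in $u$. Each is continuously differentiable except at $\mu=1/\alpha_0(u)$, beyond which it
vanishes. By dominated convergence, $\bar c\,'=2\int_0^{1/2}c'\,\dd u$ exists, and it is
continuous and negative.

In the next two steps we use the notation $\nu=1-2u$, $\kappa$, $f$, $\beta$ of
Lemma~\ref{Le.K}. For small $\nu$, that lemma gives
\begin{equation}\label{qdec}
q=q_ff+q_\perp,\qquad q_f=\frac\beta{\zeta+\mu-\kappa},\qquad q_\perp\perp f,\quad
|q_\perp|\le C,
\end{equation}
and the component along $f$ yields
\begin{equation}\label{lowerf}
m\ge\frac{(\mu-\kappa)\,q_f^2}{\zeta+\mu-\kappa},\qquad
\varpi\ge\frac\kappa\mu\cdot\frac{\zeta q_f^2}{\mu-\kappa}.
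\end{equation}

\emph{Step 2: $|c'|\le C+\varpi$ whenever $\zeta>0$.} Suppose not. Then
$|c'|-\varpi\to\infty$ along some sequence of points $(u,\mu)$ with $\zeta>0$. By
\eqref{bbound}, $|b|\to\infty$ along it. This forces $\zeta+\mu\to1$ and $\|K\|\to1$, and
hence $\nu\to0$. By \eqref{qdec}, $q_f\to\infty$. Therefore
\[
\zeta+\mu-\kappa=o(\nu),\qquad |q|\sim q_f,\qquad q_0\sim q_ff_0,\qquad c\sim\zeta q_f^2 .
\]
Since $1-\kappa\alpha_0\sim2k\nu$, we also have $1-(\zeta+\mu)\alpha_0\sim1-\kappa\alpha_0$.
Divide the equation \eqref{Ab} with $\ell=0$ by the equation \eqref{eig}. The result is
$q_f\sim\zeta q_f^2/\beta$, which means that $\zeta\sim\zeta+\mu-\kappa$. Now \eqref{cprime}
and \eqref{lowerf} give
\[
|c'|\le\Big(\frac12+o(1)\Big)\frac{\zeta q_f^2}{\mu-\kappa}\le\Big(\frac12+o(1)\Big)\varpi,
\]
a contradiction. Integrating the bound just proved, we get
\begin{equation}\label{CGamma}
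|\bar c\,'(\mu)|\le C+\Gamma(\mu),\qquad\mu>1 .
\end{equation}

\emph{Step 3: $\Gamma(\mu)\to\infty$ as $\mu\downarrow1$.} Take $\mu=1$ and a small $\nu>0$.
Then $\zeta>0$, because $\alpha_0<1$. For $\ell\ne0$ we have $\alpha_\ell>1$, so \eqref{Ab}
gives $s_\ell q_\ell<0$. As $\ip sq=1/(1+\zeta)$, it follows that $s_0q_0\ge1/(1+\zeta)$.
Using \eqref{Ab} with $\ell=0$, and then $|q|\ge\ip sq$, we obtain
\[
0<1-(1+\zeta)\alpha_0\le c\,(1+\zeta),\qquad \zeta\le c\,(1+\zeta)^2 .
\]
The leftmost inequality shows that $\zeta\le C\nu$. The sum of the other two then shows that
$1-\alpha_0\le Cc$, so $c\ge\nu/C$. Moreover $\zeta+1-\kappa\le C\nu$, so \eqref{qdec} gives
$q_f\ge1/C$ and $|q|^2\le Cq_f^2$. By \eqref{lowerf} and the bound $1-\kappa\le C\nu^2$,
\[
\varpi(u,1)\ge\frac c{C\nu^2}\ge\frac1{C\nu}.
\]
Thus $\varpi(\cdot,1)$ is not integrable. Since $\varpi(u,\mu)\to\varpi(u,1)$ for each
$u<1/2$, Fatou's lemma proves the claim. Together with \eqref{CGamma}, this proves the
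proposition. \qed

\subsection{Proof of Theorem \ref{Th.ad}}\label{sec:ad}

\emph{Lower bounds.} Under $Q_0$, observing the whole path $(y_t)_{0\le t\le n}$ is equivalent
to observing $S$ on $[0,1]$ in white noise of variance $1/\upsilon_n$. By Pinsker's theorem
\cite{Pi}, the minimax risk on $W^k_r$ in that model is $(1+o(1))V_n$; see also
\cite[Theorem~4.5]{BBP}.

Next, let $j=\lfloor p/2\rfloor$, and let $S_p^0$ be the function
\begin{equation}\label{null}
j\cos(2\pi jt)+(p-j)\cos(2\pi(p-j)t)
\end{equation}
divided by its norm. Its primitive vanishes at every $t_l$, and
$\sum_{i\le k}\|(S_p^0)^{(i)}\|^2\sim(\pi p)^{2k}$. So $W^k_r$ contains two signals
$\pm a_nS_p^0$ with $a_n^2\sim U_n$ that produce the same data. Altogether,
\begin{equation}\label{low}
\R_n(k,r)\ge(1+o(1))\max(U_n,V_n).
\end{equation}

\emph{The error of the first step.} From here on, all bounds are uniform in $S\in W^k_r$ and
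$Q\in\cQ_n$. By \eqref{alias}, $|\vt_j|\le|\theta^{(j)}|$. Since $|j+\ell p|\ge|j|$ for
$j\in J$, Parseval's identity for $S^{(k)}$ gives
\begin{equation}\label{sob}
\sum_{j\in J}(2\pi j)^{2k}|\vt_j|^2\le r,\qquad
\sum_{j\in J}\ip{A(j/p)\theta^{(j)}}{\theta^{(j)}}\le U_n .
\end{equation}
With $I_k=\int_0^1(1-x^k)^2\dd x=2k^2/((k+1)(2k+1))$, a direct computation gives
\begin{equation}\label{pinsker}
V_n=\min_{\omega>0}\big(r(2\pi\omega)^{-2k}+2I_k\,\omega/\upsilon_n\big).
\end{equation}
Let $\omega$ be the minimizer. It tends to infinity, and $\omega\le n$ for large $n$. Apply
Theorem~\ref{Th.or} with $\sigma=\bar\sigma_n$ and
$\lambda_B=\min_{j\in B}(1-(|j|/\omega)^k)_+$. We have
\[
1-\lambda_B\le(1+\delta)^k(|j|/\omega)^k\quad(j\in B),\qquad
\sum_B\lambda_B^2\,\#B\le1+2I_k\omega,
\]
and $1\le(|j|/\omega)^k$ for the discarded indices $|j|>n$. By \eqref{family} and
\eqref{floor}, the remainders of the $O(\ln^2n)$ blocks add up to $n^{-1+o(1)}=o(V_n)$. So
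\eqref{sigmabar}, \eqref{sob} and \eqref{pinsker} give
\begin{equation}\label{all}
\E\sum_{j\in J}|\wh\vt_j-\vt_j|^2\le(1+o(1))V_n .
\end{equation}
Now fix $u_0\in(0,1/4)$. The blocks that meet $\{|j|>u_0p\}$ lie in $\{|j|>u_0p/2\}$. Applying
Theorem~\ref{Th.or} to them with $\lambda=0$, we get
\begin{equation}\label{high}
\E\sum_{|j|>u_0p}|\wh\vt_j-\vt_j|^2\le(1+o(1))\,u_0^{-2k}U_n+o(V_n).
\end{equation}

\emph{The error of the second step.} Put $|x|_*^2=\sum_{j\in J}|x_j|^2/s_0^2(j/p)$. By
Proposition~\ref{Pr.rec}, \eqref{alias} and \eqref{sob}, for all $m\ge1$,
\[
\|\cT_k\vt-S\|^2\le U_n,\qquad \|\cT_mx\|\le|x|_*,\qquad
\|(\cT_m-\cT_k)x\|^2\le\pi^2\cE(x).
\]
If $\wh k\ge k$, write
\[
\cT_{\wh k}\wh\vt-S=(\cT_k\vt-S)+\cT_k(\wh\vt-\vt)+(\cT_{\wh k}-\cT_k)\wh\vt .
\]
The last term vanishes unless $\wh k>k$, and then $\cE(\wh\vt)\le p^{-2k-1}$. If $\wh k<k$,
write instead
\[
\cT_{\wh k}\wh\vt-S=(\cT_k\vt-S)+\cT_{\wh k}(\wh\vt-\vt)+(\cT_{\wh k}-\cT_k)\vt .
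\]
In this case $\cE(\wh\vt)>p^{-2k+1}$, so \eqref{sob} gives
$\cE(\vt)\le rp^{-2k}\le r\cE(\wh\vt)/p$. In both cases
\[
\|\wh S_*-S\|\le U_n^{1/2}+|\wh\vt-\vt|_*+\pi p^{-1/2}\big(p^{-2k}+r\cE(\wh\vt)\big)^{1/2}.
\]
By \eqref{sob} and \eqref{all}, $\E\,\cE(\wh\vt)=O(U_n+V_n)$. Since $p\to\infty$, Minkowski's
inequality gives
\begin{equation}\label{up}
\big(\E\|\wh S_*-S\|^2\big)^{1/2}\le U_n^{1/2}+\big(\E|\wh\vt-\vt|_*^2\big)^{1/2}
+o\big((U_n+V_n)^{1/2}\big).
\end{equation}

\emph{Conclusion.} By \eqref{all}, $\E|\wh\vt-\vt|_*^2\le(\pi^2/4+o(1))V_n$. With \eqref{low}
and \eqref{up}, this proves the bound $(1+\pi/2)^2$. If $\gamma_n\to0$, then $V_n=o(U_n)$, and
the risk is at most $(1+o(1))U_n$. If $\gamma_n\to\infty$, then $U_n=o(V_n)$, and \eqref{all}
and \eqref{high} give $\E|\wh\vt-\vt|_*^2\le(s_0^{-2}(u_0)+o(1))V_n$. Letting $u_0\to0$, we
see that the risk is at most $(1+o(1))V_n$. In both cases the bound matches \eqref{low}. If
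$|\ln\gamma_n|\to\infty$, every subsequence has a further subsequence of one of these two
types, so the ratio tends to $1$. \qed

\subsection{Proof of Theorem \ref{Th.risk}}\label{sec:risk}

The cases $\gamma=0$ and $\gamma=\infty$ were settled in Section~\ref{sec:ad}. Let
$0<\gamma<\infty$ and $\rho=r/\gamma$. Then $U_n\sim\rho p/\upsilon_n$. If $\rho\le\bar c(1)$,
choose $\mu$ with $\bar c(\mu)=\rho$ and put $a=0$. Otherwise put $\mu=1$ and
$a=\rho-\bar c(1)$. By \eqref{Mval},
\begin{equation}\label{choice}
\rho=\bar c(\mu)+a,\qquad M_k(\rho)=\mu\rho+\Phi(\mu)=a+\mu\bar c(\mu)+\Phi(\mu).
\end{equation}

\emph{Upper bound.} Extend $g(u)=g(u,\mu)$ by $g_\ell(-u)=g_{-\ell}(u)$, $g(0)=\e_0$ and
$g(1/2)=0$. Then \eqref{adm} holds for all $u\in(-1/2,1/2]$. Estimate $\theta^{(j)}$ by
$X_j\,g(j/p)$, and take the real part of the resulting function. By
Proposition~\ref{Pr.noise}, \eqref{alias} and \eqref{sob}, its robust risk on $W^k_r$ is at most
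\[
\mu U_n+\frac{\bar\sigma_n}n\sum_{j\in J}|g(j/p)|^2
=\frac p{\upsilon_n}\big(\mu\rho+\Phi(\mu)+o(1)\big).
\]
The Riemann sums converge because $\phi(\cdot,\mu)$ is bounded and continuous.

\emph{A family of priors.} The following construction works for any $\mu\ge1$ and $a\ge0$, and
it will be used again in Section~\ref{sec:no}. Let $u\mapsto\wt b(u)\in\ell_2$ be continuous on
$(0,1/2)$, with $\ip s{\wt b}=1$ and with $v\ip{A\wt b}{\wt b}$ continuous. Suppose that
\begin{equation}\label{tilde}
\wt\rho=a+2\int_0^{1/2}v\ip{A\wt b}{\wt b}\,\dd u,\qquad
\wt M=a+2\int_0^{1/2}\big(v|\wt b-g|^2+|g|^2\big)\dd u
\end{equation}
are finite. For $u_0\in(0,1/4)$, let $\wt\rho(u_0)$ and $\wt M(u_0)$ be the same expressions
with the integrals taken over $[u_0,1/2-u_0]$. Since $v>0$ near $u=0$, we have
$\wt\rho(u_0)<\wt\rho$.

Let $J_0=\{j:u_0\le j/p\le1/2-u_0\}$. Take independent centered circular complex Gaussian
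variables $Z_j$, $j\in J_0$, with $\E|Z_j|^2=v(j/p)/\upsilon_n$. With an independent symmetric
random sign, define
\begin{equation}\label{prior}
S(t)=2\re\sum_{j\in J_0}\sum_\ell Z_j\,\wt b_\ell(j/p)\,e^{2\pi\ii(j+\ell p)t}
\pm\sqrt{ap/\upsilon_n}\;S_p^0(t).
\end{equation}
For large $p$ the two terms have disjoint spectra. Let the noise be independent of $S$ and have
the law $Q_0$.

By \eqref{alias}, $\vt_j=Z_j$ and $\vt_{-j}=\overline{Z_j}$ for $j\in J_0$, and all other
$\vt_j$ vanish. The vector $\vt$ determines the integrals of $S$ over the cells. Therefore
\emph{the marginal law of the data does not depend on $\wt b$}. The statistic
$(X_j)_{j\in J_0}$ is sufficient, and the $\ve_j$, $j\in J_0$, are independent circular
Gaussian variables with $\E|\ve_j|^2=1/\upsilon_n$. So the posterior mean of $Z_j$ is
$vX_j/(1+v)$, where $v=v(j/p)$. By \eqref{ident}, when $\wt b=b$ the posterior mean of $S$ is
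\[
\check S(t)=2\re\sum_{j\in J_0}\sum_\ell X_j\,g_\ell(j/p)\,e^{2\pi\ii(j+\ell p)t}.
\]
For an arbitrary $\wt b$, Parseval's identity gives
\begin{equation}\label{bayes}
\frac{\upsilon_n}p\,\E\|\check S-S\|^2\to\wt M(u_0).
\end{equation}

All frequencies in \eqref{prior} have modulus at least $u_0p$. Hence
\[
\sum_{i=0}^k\|S^{(i)}\|^2=(\gamma+o(1))\Big(a+\frac2p\sum_{j\in J_0}
\big(v\ip{A\wt b}{\wt b}\big)(j/p)\,E_j\Big),
\]
where the $E_j$ are independent standard exponential variables and the $o(1)$ is uniform. The
mean of this quantity tends to $\gamma\wt\rho(u_0)<\gamma\wt\rho$. By Bernstein's inequality,
$S$ belongs to the $\mathbf L_2$-closure of $W^k_{\gamma\wt\rho}$ outside an event of
probability $O(e^{-p/C})$. Also, $\E\|S\|^4=O(1)$. Under $Q_0$, Fatou's lemma shows that the
risk of any estimator is lower semicontinuous in $S\in\mathbf L_2$. Its supremum over the
closure thus equals its supremum over the ball. Since $p/\upsilon_n$ is of order $p^{-2k}$,
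the Cauchy--Schwarz inequality gives
\begin{equation}\label{reduce}
\E\|\wt S_n-S\|^2\le\sup_{S'\in W^k_{\gamma\wt\rho}}\cR^*_n(\wt S_n,S')+o(p/\upsilon_n)
\end{equation}
for all estimators whose norms $\|\wt S_n\|$ are bounded by a constant. This restriction is
harmless, because projection on an $\mathbf L_2$-ball containing the Sobolev balls under
consideration does not increase the loss on them.

\emph{Lower bound.} Take $\wt b=b$. By \eqref{ident} and \eqref{choice}, $\wt\rho=\rho$ and
$\wt M=M_k(\rho)$. As $\check S$ is the Bayes estimator, \eqref{bayes} and \eqref{reduce} give
$\liminf(\upsilon_n/p)\R_n(k,r)\ge\wt M(u_0)$. It remains to let $u_0\to0$.

\emph{Comparison with $V_n$.} Taking $x=\e_0$ in \eqref{adm} gives
$s_0|g|\ge(1-\sqrt\mu\,(2u)^k)_+$. Since $s_0<1$ for $u>0$, we get
$\Phi(\mu)>I_k\mu^{-1/(2k)}$. On the other hand, \eqref{pinsker} with
$\omega=p\mu^{-1/(2k)}/2$ gives
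\[
\lim_{n\to\infty}\frac{\upsilon_n}pV_n\le\mu\rho+I_k\mu^{-1/(2k)}<M_k(\rho).
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{Th.no}}\label{sec:no}

Let $\mathcal I_k=(\bar c(\mu_0),\bar c(1))$, with $\mu_0$ from Proposition~\ref{Pr.curv}. Put
$\rho_i=r_i/\gamma$ and $x=\rho_2-\rho_1$. Let $\mu\in(1,\mu_0)$ satisfy $\bar c(\mu)=\rho_1$,
and write $\Gamma=\Gamma(\mu)>0$.

The function $M_k$ is concave. By \eqref{Mval}, each $\mu'>1$ is a supergradient of $M_k$ at
$\bar c(\mu')$. On $\mathcal I_k$, therefore, $M_k'$ is the inverse function of $\bar c$, which
is continuously differentiable. Thus
\begin{equation}\label{Mexp}
M_k(\rho_2)=M_k(\rho_1)+\mu x-\frac{x^2}{2|\bar c\,'(\mu)|}+o(x^2),\qquad x\to0 .
\end{equation}

We now move the least favourable prior in a direction that the data do not see. Put
\[
\chi=KD^{-1}q,\qquad \wt b=b+\omega\chi,\qquad\omega\in\mathbb R,\qquad a=0 .
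\]
By \eqref{K}, $\ip s\chi=0$ and $\ip{A\chi}\chi=\ip{KD^{-2}q}q$. Hence $\ip s{\wt b}=1$ and
\[
\mu\ip{A\chi}\chi-|\chi|^2=\ip q\chi,\qquad v\ip q\chi=\varpi,\qquad
v\ip{A\chi}\chi\le\frac\varpi{\mu-1}.
\]
Where $v>0$, \eqref{Ab} gives $\ip{Ab}\chi=\ip q\chi$. Using also \eqref{ident}, we find
\[
v\ip{A\wt b}{\wt b}=c+2\omega\varpi+\omega^2v\ip{A\chi}\chi,\qquad
v|\wt b-g|^2=\mu\,v\ip{A\wt b}{\wt b}-\omega^2\varpi .
\]
So the quantities \eqref{tilde} are
\[
\wt\rho=\rho_1+2\omega\Gamma+O(\omega^2),\qquad \wt M=\mu\wt\rho+\Phi(\mu)-\omega^2\Gamma .
\]
For small $x$ we can choose $\omega=x/(2\Gamma)+O(x^2)$ so that $\wt\rho=\rho_2$. Then
\[
\wt M=M_k(\rho_1)+\mu x-\frac{x^2}{4\Gamma}+o(x^2).
\]
Since $2\Gamma>|\bar c\,'(\mu)|$, comparison with \eqref{Mexp} shows that
\begin{equation}\label{gap}
\wt M>M_k(\rho_2)\qquad\text{for all sufficiently small }x\ne0 .
\end{equation}

Fix such an $x$, and suppose that \eqref{noadapt} fails. By Theorem~\ref{Th.risk}, along a
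subsequence there are estimators $\wt S_n$, with bounded norms, whose maximal risk on
$W^k_{r_i}$ is at most $(M_k(\rho_i)+o(1))\,p/\upsilon_n$ for $i=1,2$. Let $\E_1$ and $\E_2$
refer to the priors \eqref{prior} built from $b$ and from $\wt b$, with the same $u_0$. Let
$M_1(u_0)$ be the limit in \eqref{bayes} for the first prior. It tends to $M_k(\rho_1)$ as
$u_0\to0$. Since $\check S$ is the posterior mean for this prior, \eqref{reduce} gives
\[
\frac{\upsilon_n}p\,\E_1\|\wt S_n-\check S\|^2
=\frac{\upsilon_n}p\big(\E_1\|\wt S_n-S\|^2-\E_1\|\check S-S\|^2\big)
\le M_k(\rho_1)-M_1(u_0)+o(1).
\]
The left side involves only the law of the data, so it is the same under $\E_2$. The triangle
inequality under $\E_2$, together with \eqref{bayes} and \eqref{reduce}, now gives
\[
\wt M(u_0)^{1/2}\le M_k(\rho_2)^{1/2}+\big(M_k(\rho_1)-M_1(u_0)\big)^{1/2}.
\]
Letting $u_0\to0$, we obtain $\wt M\le M_k(\rho_2)$, which contradicts \eqref{gap}. \qed

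\appendix
\section{Appendix}

\subsection{A property of the renewal times}

The second half of the next proof is Gallagher's argument for the large sieve \cite{Ga}.

\begin{lemma}\label{Le.sieve}
There is $C=C(\eta)$ with the following property. If $B\subset J$ consists of $N\le n$
consecutive integers and $P=\sum_{j\in B}a_j\psi_j$, then for all $t\ge0$
\[
\E\sum_{i\ge1}|P(t+T_i)|^2\,\mathbf 1_{\{T_i\le n\}}\le Cn\,|a|_B^2 .
\]
\end{lemma}

\begin{proof}
Let $\varphi_n(m)=\E e^{(2\pi\ii m-1/n)\tau_1}$. It differs from $\E e^{2\pi\ii m\tau_1}$ by at
most $\check\tau/n$, and $|\varphi_n(m)|\le\varphi_n(0)<1$ for each $n$. So $\mathbf A_2$) gives
$\sup_{n\ge1}\sup_{m\ne0}|\varphi_n(m)|<1$. By concavity,
$1-\varphi_n(0)\ge(1-\E e^{-\tau_1})/n$.

The Fej\'er kernel $F(x)=\sum_{|m|<N}(1-|m|/N)e^{2\pi\ii mx}$ is nonnegative, and
$F(x)\ge4N/\pi^2$ for $|x|\le1/(2N)$. For every $x$,
\[
\E\sum_{T_i\le n}F(x+T_i)\le e\,\E\sum_{i\ge1}e^{-T_i/n}F(x+T_i)
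\le e\sum_{|m|<N}\frac1{1-|\varphi_n(m)|}\le Cn .
\]
Hence any arc of length $1/N$ in $\mathbb R/\mathbb Z$ contains, in expectation, at most $Cn/N$
of the points $t+T_i$ with $T_i\le n$. Replacing each point by the midpoint of its cell moves
it by at most $1/(2p)\le1/(2N)$. The same bound therefore holds for the midpoints, with $2C$ in
place of $C$.

The value of $|P|$ at a point equals the value of $|P_0|$ at the corresponding midpoint, where
$P_0$ is a trigonometric polynomial of degree less than $N$ with $\|P_0\|=|a|_B$. Split the
circle into $N$ equal arcs $I$. On each of them,
$\sup_I|P_0|^2\le N\int_I|P_0|^2+2\int_I|P_0P_0'|$. Since $\|P_0'\|\le2\pi N|a|_B$, these
suprema add up to at most $(1+4\pi)N|a|_B^2$. The lemma follows.
\end{proof}

\subsection{Properties of the aliased Fourier coefficients}

\begin{lemma}\label{Le.poinc}
If $u\notin\mathbb Z$ and $\ip{s(u)}x=0$, then
$\ip{A_k(u)x}x\ge(1+\pi^{-2}\cos^2\pi u)\,|x|^2$.
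\end{lemma}

\begin{proof}
By Jensen's inequality it is enough to treat $k=1$, and we may assume that $\ip{Ax}x<\infty$.
The function $\Psi(t)=\sum_\ell x_\ell e^{2\pi\ii(u+\ell)t}$ satisfies
\[
\|\Psi\|=|x|,\qquad\|\Psi'\|^2=\pi^2\ip{Ax}x,\qquad\Psi(1)=e^{2\pi\ii u}\Psi(0),\qquad
\int_0^1\Psi=e^{\pi\ii u}\ip sx=0 .
\]
Expand it in the cosine basis of $[0,1]$, as $\Psi(t)=a\cos\pi t+\Psi_1(t)$, where $\Psi_1$
involves only $\cos\pi mt$ with $m\ge2$. Then $\|\Psi_1'\|\ge2\pi\|\Psi_1\|$, and so
\[
\|\Psi'\|^2-\pi^2\|\Psi\|^2=\|\Psi_1'\|^2-\pi^2\|\Psi_1\|^2\ge\tfrac34\|\Psi_1'\|^2 .
\]
As $\Psi_1$ has mean zero, $\sup|\Psi_1|\le\|\Psi_1'\|$. The boundary condition reads
$a(1+e^{2\pi\ii u})=\Psi_1(1)-e^{2\pi\ii u}\Psi_1(0)$, whence $|a\cos\pi u|\le\|\Psi_1'\|$.
Therefore
\[
\cos^2(\pi u)\,\|\Psi\|^2\le\Big(\frac12+\frac1{4\pi^2}\Big)\|\Psi_1'\|^2
\le\|\Psi'\|^2-\pi^2\|\Psi\|^2 .\qedhere
\]
\end{proof}

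\begin{lemma}\label{Le.K}
For $0<u<1$ the operator \eqref{K} is compact and nonnegative, and
\begin{equation}\label{Knorm}
\kappa:=\|K\|\le(1+\pi^{-2}\cos^2\pi u)^{-1}.
\end{equation}
There is $C=C(k)$ such that the following holds for all sufficiently small $\nu=1-2u>0$. The
eigenvalue $\kappa$ is simple, the rest of the spectrum lies in $[0,1-1/C]$, and
$\nu^2/C\le1-\kappa\le C\nu^2$. The corresponding unit eigenvector $f$ and the number
$\beta=\ip df$ satisfy
\begin{equation}\label{eig}
(1-\kappa\alpha_0)f_0=\beta s_0 .
\end{equation}
With a suitable choice of sign, $f_0\to1/\sqrt2$ and $\beta\sim\pi k\nu/\sqrt2$ as $\nu\to0$.
Finally, $\ip{(I-K)^{-1}d}d$ is bounded on $0<u<1/2$.
\end{lemma}

\begin{proof}
We have $K=A^{-1/2}\mathcal PA^{-1/2}$, where $\mathcal P$ is the orthogonal projection on the
orthogonal complement of $A^{-1/2}s$. So $K$ is compact and nonnegative, and
\[
\|K\|=\|A^{-1/2}\mathcal P\|^2=\sup\{|x|^2:\ \ip sx=0,\ \ip{Ax}x\le1\}.
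\]
Now \eqref{Knorm} follows from Lemma~\ref{Le.poinc}. It implies $1-\kappa\ge\nu^2/C$.

At $u=1/2$ we have $\alpha_0=\alpha_{-1}=1$, all other $\alpha_\ell$ are at least $9$, and
$d_0=-d_{-1}\ne0$. Hence $\ip{Kx}x=|x|^2$ exactly when $x$ is a multiple of $\e_0+\e_{-1}$.
So $1$ is a simple isolated eigenvalue of $K(1/2)$. The maps $u\mapsto A^{-1}(u)$ and
$u\mapsto s(u)$ are real analytic in norm on $(0,1)$, and therefore so is $u\mapsto K(u)$. By
the perturbation theory of a simple isolated eigenvalue \cite[Chapter~VII]{Ka}, near $u=1/2$
the spectral gap persists, and $\kappa$ and $f$ are analytic, with
$f(1/2)=(\e_0+\e_{-1})/\sqrt2$. By \eqref{Knorm}, $\kappa$ has a maximum at $u=1/2$. This gives
$1-\kappa\le C\nu^2$.

Applying $A$ to $Kf=\kappa f$ and using \eqref{K}, we get $f-\beta s=\kappa Af$. The coordinate
$\ell=0$ of this equation is \eqref{eig}. Since $1-\kappa\alpha_0=2k\nu+O(\nu^2)$ and
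$s_0\to2/\pi$, the asymptotics of $\beta$ follows.

For small $\nu$ we now have $\ip{(I-K)^{-1}d}d\le\beta^2/(1-\kappa)+C|d|^2$, which is bounded.
For the other values of $u\in(0,1/2)$, use \eqref{Knorm} and $|d|\le\pi/2$.
\end{proof}

\end{document}
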